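# Exact Diffusion Sampling with the Maximum Likelihood Scheme Requires Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from a diffusion model is usually done by a solver whose steps are scalar combinations of the current state, the score and Gaussian noise. Popov et al. (2022) found the maximum likelihood solver in this class and showed that it reproduces all marginals of the forward diffusion when the data are constant or isotropic Gaussian. We ask whether any other data can be sampled exactly. For the maximum likelihood solver the answer is negative, in every dimension and without assumptions on the data. The proof rests on an identity: one step lowers the mean data log-density of its samples by exactly the symmetrized Kullback–Leibler error of its transition. We then allow the coefficients to be tuned to the data and find one more exactly solvable family, the centered Gaussians with two covariance eigenvalues. For every other distribution, every $N$-step solver with small steps has total variation error at least $c/N$ somewhere in each interval of noise levels. For bounded data this holds with no restriction on the coefficients. The order $1/N$ is sharp.

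## 1 Introduction

Diffusion sampling is the task of turning noise into data by following the marginals of a forward diffusion backwards in time (Ho et al., 2020; Song et al., 2021b). Each step costs a network evaluation, so it is important to know how much discretization error can be removed just by choosing the coefficients of the steps well.

Popov et al. (2022) studied this problem for their voice conversion model. Among all solvers whose steps are scalar combinations of state, score and isotropic noise, they identified the one that maximizes the likelihood of forward paths. They call a solver *exact* if it has the correct marginal at every grid point. Their Theorem 1(ii) says that the maximum likelihood (ML) solver is exact for constant and isotropic Gaussian data.

Is the converse true? For non-Gaussian data the true reverse transitions are not Gaussian, so the transitions of the solver are wrong. This does not answer the question, because many different kernels carry one given marginal to another. The probability flow, for instance, has singular transitions and perfect marginals. Exactness is a nonlinear fixed-point equation in which the data distribution determines both the input of a step and its drift.

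We prove the converse and show that a single exact step already forces it. We then determine what can be gained by giving up likelihood and tuning the coefficients for accuracy of the marginals.

Section 2 describes the solvers and related results. Section 3 treats the ML solver, Section 4 treats the whole class, and Section 5 concludes. All proofs are in the appendices.

## 2 Diffusion model and reverse SDE solvers

### 2.1 Forward diffusion

Let $X_0$ have an arbitrary law $\mu$ on $\mathbb R^n$, let $W$ be an independent Wiener process, and put $Y_r=X_0+W_r$. We write $p_r$ for the law of $Y_r$ and, when $r>0$, for its density. Further,

$$\varphi_r=\log p_r,\qquad s_r=\nabla\varphi_r,\qquad H_r=\nabla^2\varphi_r .$$

All four model types of Popov et al. (2022) reduce to this one by a shift, a rescaling and a time change. In the Variance Preserving (VP) model, with $\gamma_t=\exp(-\frac12\int_0^t\beta_u\,du)$, the process $X_t/\gamma_t$ is $Y_r$ at $r=\gamma_t^{-2}-1$. In the mean-reverting model one first subtracts the prior mean $\bar X$. These maps preserve the total variation distance $\mathrm{TV}$.

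### 2.2 Solvers

Take a grid $0=r_0<\dots<r_N$ with steps $\delta_k=r_k-r_{k-1}$. We consider the solvers

$$\hat Y_{k-1}=(1+a_k)\hat Y_k+b_k\,s_{r_k}(\hat Y_k)+\sqrt{v_k}\,\xi_k,\tag{1}$$

where $a_k,b_k\in\mathbb R$, $v_k\ge0$, and the $\xi_k$ are independent $\mathcal N(0,I)$ vectors. This is the class of Popov et al. (2022). Their VP parameters $(\hat\kappa,\hat\omega,\hat\sigma)$ for the step from $t$ to $t-h$ correspond to

$$1+a=\frac{\gamma_t}{\gamma_{t-h}}\Big(1+\beta_th\big(\tfrac12+\hat\omega\big)\Big),\qquad b=\frac{\beta_th(1+\hat\kappa)}{\gamma_t\gamma_{t-h}},\qquad v=\frac{\hat\sigma^2}{\gamma_{t-h}^2}.$$

Since $\mathbb E[Y_{r-\delta}|Y_r]=Y_r+\delta s_r(Y_r)$, the ML solver is

$$a_k=0,\qquad b_k=\delta_k,\qquad v_k^*=\delta_k-\frac{\delta_k^2}{n}\,\mathbb E|s_{r_k}(Y_{r_k})|^2.\tag{2}$$

Here $nv_k^*$ is the mean square error of that conditional expectation. The version used in their experiments drops the data-dependent part of the variance and has $v_k=\delta_k-\delta_k^2/r_k$.

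Put $q_k=\operatorname{Law}(\hat Y_k)$ and $\varepsilon_k=\mathrm{TV}(q_k,p_{r_k})$. A solver is *exact* if, started from $q_N=p_{r_N}$, it has $\varepsilon_k=0$ for all $k$.

### 2.3 Related results

The optimal variance in (2) was also derived by Bao et al. (2022a), and Bao et al. (2022b) extended it to state-dependent diagonal covariances. Chen et al. (2026) quantify the unavoidable Kullback–Leibler (KL) error of isotropic Gaussian transitions, and Akhtar et al. (2026) show how full covariances reduce it. Lower bounds on transitions or paths do not give lower bounds on marginals.

For marginals, upper bounds of order $1/N$ up to logarithms hold under weak assumptions (Li & Yan, 2024; Jiao et al., 2025a). The matching lower bounds we know of are computations with Gaussian targets. Jiao et al. (2025a) treat DDPM with three specific variances, and Jiao et al. (2025b) treat DDIM. Liang et al. (2025) bound the one-step error of more general coefficients on a degenerate Gaussian.

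Pierret & Galerne (2024) compute sampling errors for Gaussian data. Hurault et al. (2026) expand the weak error for general smooth data and optimize sampler parameters for Gaussians and their perturbations. These works do not determine the distributions for which the error can vanish. Our lower bounds hold for each individual distribution outside an explicit family, with coefficients that may depend on that distribution.

## 3 Exactness of the maximum likelihood solver

Fix $0<\delta\le r$ and write $U=Y_{r-\delta}$ and $Y=Y_r$. Consider a general Gaussian step

$$\hat U=m(Y)+\Sigma(Y)^{1/2}\xi,$$

where $m$ and $\Sigma$ are measurable, $\Sigma(y)$ is positive definite, and $\xi\sim\mathcal N(0,I)$ is independent of $(U,Y)$. Let $P=\operatorname{Law}(U,Y)$ and $Q=\operatorname{Law}(\hat U,Y)$. We call the step *calibrated* if

$$\mathbb E|\hat U-Y|^2=n\delta,\qquad \mathbb E\big[(U-m(Y))^\top\Sigma(Y)^{-1}(U-m(Y))\big]=n.\tag{3}$$

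The following likelihood-optimal steps are calibrated whenever their covariance is nondegenerate:

- the ML step (2);
- the step with $m(Y)=\mathbb E[U|Y]$ and $\Sigma(Y)$ equal to $\operatorname{Var}(U|Y)$, to its diagonal, or to $\frac1n\operatorname{Tr}(\operatorname{Var}(U|Y))I$;
- the step (1) with an *arbitrary* network $s_\theta$ in place of $s_r$ and $(a,b,v)$ fitted by maximum likelihood, provided $Y$ and $s_\theta(Y)$ are square integrable.

Indeed, in each case $m(Y)-Y$ is an orthogonal projection of $U-Y$ in $L^2$, and $\mathbb E\operatorname{Tr}\Sigma(Y)=\mathbb E|U-m(Y)|^2$. This gives the first equality in (3). The second follows directly from the choice of $\Sigma$.

Let $\mathcal H$ denote differential entropy.

**Theorem 1.**

*(i) Suppose $\delta<r$ and $\mathbb E|X_0|^2<\infty$. Every calibrated step satisfies*

$$\mathbb E\log p_{r-\delta}(U)-\mathbb E\log p_{r-\delta}(\hat U)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P),\tag{4}$$

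$$\mathcal H(\hat U)\ge\mathcal H(U)+\mathrm{KL}(P\|Q).\tag{5}$$

*(ii) Let $\mu$ be arbitrary. If a calibrated step has $\operatorname{Law}(\hat U)=\operatorname{Law}(U)$, then $P=Q$ and $\mu$ is Gaussian.*

*(iii) Let $\mu$ be arbitrary. If $Y+\delta s_r(Y)+\sqrt v\,\xi$ has the law of $U$ for some $v\ge0$, then $X_0$ is constant or isotropic Gaussian.*

The proof is in Appendix B. Part (iii) is the converse of Theorem 1(ii) of Popov et al. (2022), in a strong form. For any other data, no two consecutive marginals of the ML solver can both be correct, and changing the noise variance does not help.

The left-hand side of (4) depends only on the marginals, while the right-hand side measures the error of the transition. Thus the transition error of a calibrated step always shows in its marginal, and always with the same sign. Started from the correct law, an inexact calibrated step produces samples that have lower mean log-density and higher entropy than real ones.

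The idea comes from entropic optimal transport. The forward coupling $P$ is the Schrödinger bridge between its marginals (Csiszár, 1975; Léonard, 2014), so it has the largest entropy among their couplings with the same mean square displacement. A calibrated step has that displacement and, being Gaussian, at least that entropy. If it also had the right marginals, it would have to be $P$.

## 4 Solvers with arbitrary coefficients

Let $\mathcal G$ consist of the laws $\mathcal N(x_0,\tau I)$ with $x_0\in\mathbb R^n$ and $\tau\ge0$, together with the centered Gaussians whose covariance has exactly two distinct eigenvalues, one of which may be zero.

Fix a compact interval $J\subset(0,\infty)$ of positive length and consider grids with $r_N\ge\max J$. Step $k$ *meets* $J$ if $[r_{k-1},r_k]$ intersects $J$.

**Theorem 2.**

*(i) If $\mu\in\mathcal G$, then on every grid some solver (1) is exact. It has $v_k=0$ and $a_k,b_k=O(\delta_k)$, locally uniformly in $r_k>0$.*

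*(ii) If $\mu\notin\mathcal G$, there are $c,\eta>0$, depending only on $\mu$ and $J$, with the following property. For every $N$, grid, initial law and solver (1) such that $\delta_k,|a_k|,|b_k|\le\eta$ on the steps meeting $J$,*

$$\max_{k:\ r_k\in J}\varepsilon_k\ \ge\ \frac cN .$$

*(iii) If $X_0$ is bounded and not constant, then (ii) holds without the restriction on $a_k$ and $b_k$. Moreover, no step of the form (1), of any size, maps $p_{r_k}$ to $p_{r_{k-1}}$.*

The proof is in Appendices C–E and needs no moment or smoothness assumption. The restriction in (ii) only says that the deterministic part of a step is close to the identity. It holds for large $N$ whenever $h(|\hat\kappa|+|\hat\omega|)\to0$ uniformly on the corresponding time interval, as it does for the Euler–Maruyama, probability flow and ML schemes. The variances are unrestricted.

So among such solvers there is nothing between exactness and first order. The two-eigenvalue family is the only place where tuning achieves an exactness that likelihood maximization misses. In the mean-reverting voice conversion model, this family requires the data mean to equal the "average voice" $\bar X$.

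Theorem 2 bounds the largest error in an interval, because errors of different steps may cancel at one prescribed level. Hurault et al. (2026) exhibit such a cancellation for Gaussian data at zero noise, in the limit of large terminal noise. For the standard solvers we show that it can occur only at isolated positive levels. Suppose that

$$a_k=0,\qquad 0\le b_k\le\delta_k,\qquad |v_k+\delta_k-2b_k|\le\delta_k^2/r_k.\tag{6}$$

This covers both versions of the ML solver, since $\mathbb E|s_r(Y_r)|^2\le n/r$. It also covers DDIM (Song et al., 2021a), for which $b_k=r_k-\sqrt{r_kr_{k-1}}$ and $v_k=0$.

**Theorem 3.** *For each $N$ take a grid with $r_N=R$ and $\max_k\delta_k=O(1/N)$, and a solver satisfying (6) started from $p_R$. For $\rho\in(0,R)$, let $\operatorname{err}_N(\rho)$ be its total variation error when it is stopped at the smallest grid point $r_k\ge\rho$.*

*(i) For every $\mu$ and $\rho$, $\operatorname{err}_N(\rho)=O(1/N)$.*

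*(ii) Unless $X_0$ is constant or isotropic Gaussian, the levels $\rho$ with $\operatorname{err}_N(\rho)=o(1/N)$ have no accumulation point in $(0,R)$.*

The proof is in Appendix F. Part (i) is an assumption-free version of the known upper bounds at a fixed stopping level, included to show that Theorem 2 is sharp. Part (ii) says that the *output* of the ML solver converges with order exactly one at all stopping levels outside a discrete set.

## 5 Conclusion

The sufficient condition for exactness found by Popov et al. (2022) is also necessary, because a likelihood-calibrated Gaussian step cannot hide its transition error from the marginal. Tuning the coefficients of small steps adds only the centered Gaussians with two eigenvalues. For all other data, first order is the best accuracy with which such steps can track the forward marginals.

Three questions remain open. The constant in Theorem 2 is not explicit. For unbounded data, that theorem does not cover steps far from the identity. Finally, we have not excluded that several ML steps produce the correct final law for some non-Gaussian data while passing through incorrect intermediate marginals.

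## A Properties of the forward diffusion

For matrices, $|\cdot|$ is the Frobenius norm and a colon denotes the corresponding inner product. Constants $C$ may change from line to line. They may depend on $\mu$, on fixed test functions, and on a compact interval of positive noise levels. We use four standard facts.

**(F1)** The density $p_r(y)$ is positive and smooth in $(r,y)$, and $2\partial_rp_r=\Delta p_r$. Differentiating under the integral gives

$$rs_r(Y_r)=-\mathbb E[W_r|Y_r],\qquad r^2H_r(Y_r)=\operatorname{Var}(W_r|Y_r)-rI.$$

The third derivatives of $\varphi_r$ are $-r^{-3}$ times the third conditional central moments of $W_r$. Hence $s_r$, $H_r$ and $\nabla H_r$ have all moments under $p_r$.

**(F2)** We have $-C(1+|y|^2)\le\varphi_r(y)\le C$ and $|s_r(y)|\le C(1+|y|)$. The lower bound on $\varphi_r$ follows by restricting $\mu$ to a ball of positive mass. The bound on $s_r$ then follows from Jensen's inequality:

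$$e^{r|s_r(y)|^2/2}\le\mathbb E\big[e^{|W_r|^2/(2r)}\,\big|\,Y_r=y\big]=(2\pi r)^{-n/2}/p_r(y).$$

**(F3)** We have $\mathrm{TV}(p_r,p_{r'})\le\mathrm{TV}(\mathcal N(0,rI),\mathcal N(0,r'I))\le C|r-r'|$.

**(F4)** For $0\le r'<r$, Bayes' formula shows that $\operatorname{Law}(Y_{r'}|Y_r=y)$ is equivalent to $p_{r'}$. So $Y_{r'}$ is a function of $Y_r$ only if it is constant.

## B Proof of Theorem 1

Consider a calibrated step, and suppose that $U$ has a density $e^g$ with $g$ finite almost everywhere. This holds in (i). It also holds in (ii), because $\hat U$ has a positive density. Then $P$ and $Q$ are equivalent, and

$$L(u,y):=\log\frac{dP}{dQ}(u,y)=g(u)-\frac{|u-y|^2}{2\delta}+\frac12(u-m(y))^\top\Sigma(y)^{-1}(u-m(y))+c(y)\tag{7}$$

for a finite function $c$. Put $G=g(U)-g(\hat U)$. The term $c(Y)$ cancels in the difference

$$L(U,Y)-L(\hat U,Y)=G+\frac{|\hat U-Y|^2-|U-Y|^2}{2\delta}+\frac{(U-m(Y))^\top\Sigma(Y)^{-1}(U-m(Y))-|\xi|^2}{2}.$$

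By (3), both fractions are integrable with mean zero. The negative parts of $L(U,Y)$ and $-L(\hat U,Y)$ are integrable, because $\mathbb Ee^{-L(U,Y)}=\mathbb Ee^{L(\hat U,Y)}=1$. Therefore $\mathbb EG^-<\infty$ and

$$\mathbb EG=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\in[0,\infty].\tag{8}$$

*Proof of (i).* By (3), both $U$ and $\hat U$ are square integrable. By (F2), $g(U)$ and $g(\hat U)$ are then integrable, so (8) is (4) and both divergences are finite. The data processing inequality and (4) give

$$\mathcal H(\hat U)=-\mathbb Eg(\hat U)-\mathrm{KL}\big(\operatorname{Law}(\hat U)\,\|\operatorname{Law}(U)\big)\ge-\mathbb Eg(\hat U)-\mathrm{KL}(Q\|P)=\mathcal H(U)+\mathrm{KL}(P\|Q).$$

*Proof of (ii).* Let $g_j$ be $g$ clipped to $[-j,j]$, and put $G_j=g_j(U)-g_j(\hat U)$. Equality of the laws gives $\mathbb EG_j=0$. Also $G_j\ge-G^-$ and $G_j\to G$, so Fatou's lemma gives $\mathbb EG\le0$. By (8), $P=Q$.

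Thus $L=0$ almost everywhere. Fixing a typical $y$ in (7) shows that $g$ agrees almost everywhere with a quadratic polynomial whose Hessian is $\delta^{-1}I-\Sigma(y)^{-1}$. So $U$ is Gaussian, and it is isotropic if $\Sigma$ is scalar. Dividing its characteristic function by that of $W_{r-\delta}$ gives the same conclusions for $X_0$, which may be degenerate.

*Proof of (iii).* Put $m(y)=y+\delta s_r(y)$. We first show that $v=v^*$. Take $\psi\in C_c^\infty$ equal to $|x|^2$ near zero, and let $\psi_j(x)=j^2\psi(x/j)$. The Hessians of the $\psi_j$ are uniformly bounded and tend to $2I$. If $\mathbb E[Z|Y]=0$ and $\mathbb E|Z|^2<\infty$, then Taylor's formula and dominated convergence give

$$\mathbb E\psi_j(m(Y)+Z)-\mathbb E\psi_j(m(Y))\to\mathbb E|Z|^2.$$

By hypothesis, the left-hand side is the same for $Z=U-m(Y)$ and for $Z=\sqrt v\,\xi$. Hence $v=v^*$. If $v>0$, the step is calibrated with scalar covariance, and the proof of (ii) applies. If $v=0$, then $U=m(Y)$, so $U$ is constant by (F4), and so is $X_0$. ∎

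## C Local error

Let $K$ be the kernel of a step (1) at level $r$ with coefficients $(a,b,v)$:

$$Kf(y)=\mathbb Ef\big((1+a)y+bs_r(y)+\sqrt v\,\xi\big).$$

Its local error is $E(f)=p_r(Kf)-p_{r-\delta}(f)$. For $f\in C_c^\infty(\mathbb R^n)$ define

$$A_r(f)=\int p_r\,y\cdot\nabla f,\qquad B_r(f)=\int p_r\,\Delta f,\qquad D_r(f)=\int p_r\,H_r:\nabla^2f.$$

Put

$$u=\frac{v+\delta}2-b,\qquad\theta=|a|+|b|+v+\delta,\qquad z=|a|+|u|+b^2.$$

Since $v+\delta=2(u+b)$, we have

$$\delta\le\theta\le|a|+2|u|+3|b|.\tag{9}$$

The next lemma is a weak error expansion in the manner of Talay & Tubaro (1990), uniform in the coefficients.

**Lemma 1.** *Fix $f\in C_c^\infty$ and let $r$ range over a compact subset of $(0,\infty)$. For small enough $\theta$ we have $\|Kf-f\|_\infty\le C\theta$ and*

$$E(f)=aA_r(f)+uB_r(f)-\frac{b^2}2D_r(f)+O(\theta z).\tag{10}$$

*Proof.* Uniformly in $x$,

$$\mathbb Ef(x+\sqrt v\,\xi)=\Big(f+\frac v2\Delta f+\frac{v^2}8\Delta^2f\Big)(x)+O(v^3).$$

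Put $w(y)=ay+bs_r(y)$. By (F2), $|w(y)|\le(1+|y|)/2$ for small $\theta$. So outside a fixed ball neither $y$ nor $y+w(y)$ lies in the support of $f$, while inside that ball $w=O(\theta)$. Hence, uniformly on $\mathbb R^n$,

$$Kf=f+w\cdot\nabla f+\frac v2\Delta f+\frac12w^\top\nabla^2f\,w+\frac v2\,w\cdot\nabla\Delta f+\frac{v^2}8\Delta^2f+O(\theta^3).$$

This proves the first claim. The heat equation gives

$$p_{r-\delta}(f)=p_r\Big(f-\frac\delta2\Delta f+\frac{\delta^2}8\Delta^2f\Big)+O(\delta^3).$$

Subtract and integrate by parts, using $p_rs_r=\nabla p_r$ and $p_rs_rs_r^\top=\nabla^2p_r-p_rH_r$:

$$E(f)=aA_r(f)+uB_r(f)-\frac{b^2}2D_r(f)+\frac{(v-2b)^2-\delta^2}8\,p_r(\Delta^2f)+O(|a|\theta+\theta^3).$$

The last fraction equals $u(v-2b-\delta)/4=O(|u|\theta)$. Finally, (9) gives $\theta^2\le Cz$ for $\theta\le1$. ∎

The following lemma determines when the term $D_r$ in (10) can be cancelled by the other two.

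**Lemma 2.**

*(a) If $X_0$ is neither constant nor isotropic Gaussian, then $B_r$ and $D_r$ are linearly independent for every $r>0$.*

*(b) If $\mu\notin\mathcal G$, then every open interval of positive levels contains an $r$ at which $A_r,B_r,D_r$ are linearly independent.*

Part (a) is a version of the uniqueness of the Gaussian solution of the logarithmic Schrödinger equation (d'Avenia et al., 2014). We prove it by a calculation in the style of Bakry & Émery (1985).

*Proof.* We omit the subscript $r$. Let $\chi_j(y)=\chi(y/j)$, where $0\le\chi\le1$ is smooth, equals $1$ for $|y|\le1$ and vanishes for $|y|\ge2$.

*Step 1: a linear dependence gives a pointwise equation.* Integration by parts shows that

$$(c_1A+c_2B+c_3D)(f)=\int p\,\nabla F\cdot\nabla f,\qquad F=\frac{c_1}2|y|^2-c_2\varphi-c_3\Big(\Delta\varphi+\frac12|s|^2\Big).$$

Suppose this functional vanishes. Taking $f=\chi_j\arctan F$ gives

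$$\int\chi_j\,p\,\frac{|\nabla F|^2}{1+F^2}\le\frac Cj\int_{j\le|y|\le2j}p\,|\nabla F|.$$

By (F1), $|\nabla F|$ is at most $|c_1||y|$ plus a $p$-integrable function. So the right-hand side tends to zero and $F$ is constant.

In both (a) and (b), $p$ is not an isotropic Gaussian, so $1,|y|^2,\varphi$ are linearly independent. A nontrivial dependence therefore has $c_3\ne0$ and can be written as

$$\Delta\varphi+\frac12|s|^2=\lambda\varphi+\frac\alpha2|y|^2+c,\tag{11}$$

with $\alpha=0$ if $c_1=0$.

*Step 2: proof of (a).* For $\alpha=0$, the gradient of (11) says that $\operatorname{div}\big(p(H-\lambda I)\big)=0$. Integrating against the vector field $\chi_j\,(s-\lambda y)$ gives

$$\int\chi_j\,p\,|H-\lambda I|^2=-\int p\,(s-\lambda y)^\top(H-\lambda I)\nabla\chi_j.$$

The right-hand side is at most $C\int_{|y|\ge j}p\,(1+|s|)(1+|H|)$, which tends to zero by (F1). So $H=\lambda I$ and $p$ is an isotropic Gaussian, a contradiction.

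*Step 3: a finite-dimensional space of functions.* For (b), suppose that (11) holds for every $r$ in an open interval. The coefficients $\lambda,\alpha,c$ are smooth in $r$. Indeed, locally they are obtained by evaluating (11) at three points at which the matrix of values of $1,|y|^2,\varphi$ is invertible.

Combining (11) with the heat equation $2\partial_r\varphi=\Delta\varphi+|s|^2$ gives the first-order equation

$$2\partial_r\varphi=\frac12|s|^2+\lambda\varphi+\frac\alpha2|y|^2+c.$$

Let $\mathcal D=2\partial_r-s\cdot\nabla$. This equation and its first two spatial derivatives give

$$\mathcal D\varphi=\lambda\varphi+\frac\alpha2|y|^2+c-\frac12|s|^2,\qquad\mathcal Ds=\lambda s+\alpha y,\qquad\mathcal DH=H^2+\lambda H+\alpha I.$$

Also $\mathcal Dy=-s$. Let $\mathcal V$ be the set of linear combinations of the five functions

$$1,\quad\varphi,\quad|y|^2,\quad y\cdot s,\quad|s|^2$$

with coefficients depending smoothly on $r$. The product rule shows that $\mathcal D\mathcal V\subset\mathcal V$. By (11), $\operatorname{Tr}H\in\mathcal V$. For $k\ge1$,

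$$\mathcal D\operatorname{Tr}H^k=k\operatorname{Tr}\big(H^{k+1}+\lambda H^k+\alpha H^{k-1}\big).$$

By induction, $\operatorname{Tr}H^k\in\mathcal V$ for all $k\ge0$.

*Step 4: the Hessian is constant.* Fix $r$, and let $\nu_y$ be the counting measure of the eigenvalues of $H(y)$. For any six points $y_i$ there are weights $w_i$, not all zero, such that $\sum_iw_ig(y_i)=0$ for each of the five functions $g$ above. By Step 3, all moments of the finitely supported signed measure $\sum_iw_i\nu_{y_i}$ vanish, so this measure is zero.

Thus the $\nu_y$ span a space of dimension at most five, and they are all supported in one finite set. The continuous functions $\operatorname{Tr}H$ and $|H|^2$ take finitely many values and are therefore constant. Consequently

$$0=\tfrac12\Delta|H|^2=|\nabla H|^2+H:\nabla^2\operatorname{Tr}H=|\nabla H|^2.$$

So $p$ is Gaussian, with covariance $-H^{-1}$ and some mean $y_0$.

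The gradient of (11) now reads $Hs=\lambda s+\alpha y$. Differentiating it gives $H^2=\lambda H+\alpha I$, and evaluating it at $y_0$ gives $\alpha y_0=0$. Either $\alpha=0$ and $H=\lambda I$, or $y_0=0$ and $H$ has at most two distinct eigenvalues. In both cases $\mu\in\mathcal G$, a contradiction. ∎

## D Accurate steps are close to the identity

**Lemma 3.** *Let $X_0$ be bounded and not constant, and let $r>0$. If $p_rK=p_r$, then $b=v=0$ and $|1+a|=1$.*

*Proof.* Write $Y=Y_r$ and $m(y)=\mathbb E[X_0|Y=y]=y+rs_r(y)$. The output of the step is

$$Y'=\alpha Y+\lambda m(Y)+\sqrt v\,\xi,\qquad\lambda=b/r,\quad\alpha+\lambda=1+a.$$

For a unit vector $e$, let $M(e)$ be the maximum of $e\cdot x$ over the support of $\mu$. The width $M(e)+M(-e)$ is positive for some $e$. Laplace's principle gives, as $t\to\infty$ and $e'\to e$,

$$\log\mathbb E\exp(te\cdot Y)=\frac{rt^2}2+tM(e)+o(t),\qquad e\cdot m(te')\to M(e).\tag{12}$$

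We claim that

$$\alpha^2r+v=r,\qquad|1+a|=1.\tag{13}$$

Suppose first that $\alpha\ne0$, and let $\sigma$ be its sign. After tilting by $\exp(t\alpha e\cdot Y)$, the vector $Y$ has the form $X'+t\alpha re+\sqrt rZ$, with $X'$ in the support of $\mu$ and $Z\sim\mathcal N(0,I)$. On the event $|Z|\le t^{3/4}$, (12) gives $e\cdot m(Y)=\sigma M(\sigma e)+o(1)$ uniformly. The complement has probability at most $C\exp(-t^{3/2}/4)$, and its contribution is negligible because $m$ is bounded. Hence

$$\log\mathbb E\exp(te\cdot Y')=\frac{(\alpha^2r+v)t^2}2+t(1+a)\sigma M(\sigma e)+o(t).$$

Comparison with (12) gives $\alpha^2r+v=r$ and $M(e)=(1+a)\sigma M(\sigma e)$. Adding the latter identities for $e$ and $-e$ proves (13).

If $\alpha=0$, the same comparison of quadratic terms gives $v=r$. Dividing characteristic functions shows that $\lambda m(Y)$ has the law of $X_0$. The continuous function $m$ takes values in the convex hull of the support of $\mu$, and $Y$ has full support. So by (12) the supports of $m(Y)$ and $X_0$ have the same widths. Hence $|\lambda|=1$, and (13) holds again.

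Now consider

$$Y''=\alpha Y+\lambda X_0+\sqrt v\,\xi=(1+a)X_0+\alpha W_r+\sqrt v\,\xi.$$

By (13), $\mathbb E|Y''|^2=\mathbb E|Y|^2=\mathbb E|Y'|^2$. Since $Y'=\mathbb E[Y''|Y,\xi]$, it follows that $\lambda(X_0-m(Y))=0$ almost surely. By (F4), $\lambda=0$. Then $|\alpha|=1$, and (13) gives $v=0$. ∎

We call $\mu$ symmetric if $-X_0$ has the law of $X_0$.

**Lemma 4.** *Let $\mu\notin\mathcal G$ and $\theta_0>0$. There is $\eta_0>0$ such that $r\in J$ and $\mathrm{TV}(p_rK,p_r)\le\eta_0$ imply $|a|+|b|+v\le\theta_0$ in each of the following cases:*

*(a) $|a|,|b|\le\eta_0$;*

*(b) $X_0$ is bounded, and either $\mu$ is not symmetric or $a\ge-1$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\eta_0\to0$ whose levels converge to some $r\in J$. Realize the input at each level $r'$ as $X_0+\sqrt{r'}Z$, so that the inputs and their scores converge almost surely. The outputs converge in law to $p_r$.

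Suppose the triples $(1+a,b,\sqrt v)$ are unbounded. Dividing by their norms and passing to a subsequence gives a nontrivial relation $c_1Y_r+c_2s_r(Y_r)+c_3\xi=0$ almost surely. Independence forces $c_3=0$. Then $s_r(y)$ is a multiple of $y$, which contradicts $\mu\notin\mathcal G$.

So a subsequence converges to coefficients with $p_rK=p_r$ and $|a|+|b|+v\ge\theta_0$. In case (a), $a=b=0$, and characteristic functions give $v=0$. In case (b), Lemma 3 gives $b=v=0$ and $a\in\{0,-2\}$. The value $-2$ would make $\mu$ symmetric, so it is excluded. Both cases contradict $|a|+|b|+v\ge\theta_0$. ∎

## E Proof of Theorem 2

*Proof of (i).* Let $\tau_i$ be the distinct eigenvalues of the data covariance, and put $V_i=\tau_i+r_k\ge\delta_k$. With $v_k=0$, the step produces the correct covariance if

$$a_k-\frac{b_k}{V_i}=\sqrt{1-\delta_k/V_i}-1\quad\text{for every }i.$$

For one eigenvalue, solve this with $a_k=0$, which preserves any mean. For two eigenvalues it is a nonsingular linear system, and a zero mean is preserved. In both cases the solution is $O(\delta_k)$.

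*Proof of (ii) and (iii).* If a step mapped $p_r$ to $p_{r-\delta}$, increasing its variance by $\delta$ would leave $p_r$ invariant. For bounded non-constant data this contradicts Lemma 3, which proves the last assertion of (iii).

In (iii) with symmetric $\mu$, we may assume that all $a_k\ge-1$. Indeed, the scores are then odd. So changing the signs of $1+a_k$ and $b_k$ only reflects the subsequent laws, which leaves every error unchanged.

*Step 1: test functions.* By Lemma 2(b), the functionals $A_r,B_r,D_r$ are independent at some interior point of $J$. Choose three functions in $C_c^\infty$ on which their matrix of values is invertible. The matrix is smooth in $r$, so it stays invertible on a compact interval $J'\subset J$ of length $\ell>0$. Inverting it gives, for $r\in J'$, three test functions dual to $(A_r,B_r,D_r)$. They are combinations of the three fixed functions with smooth coefficients. Denote the third by $f_r$, so that

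$$A_r(f_r)=B_r(f_r)=0,\qquad D_r(f_r)=1.$$

Let $\varepsilon=\max_{r_k\in J}\varepsilon_k$. We may assume $N\varepsilon\le c_0$ for a small constant $c_0$, since otherwise there is nothing to prove. Let $r_i<\dots<r_j$ be the grid points in $J'$. For $\eta\le\ell/4$ we have $r_j-r_i\ge\ell/2$. All sums below run over $i<k\le j$, and the quantities of Appendix C carry the index of the step.

*Step 2: bounds on individual steps.* Markov kernels contract total variation, so (F3) gives

$$\mathrm{TV}(p_{r_k}K_k,p_{r_k})\le2\varepsilon+C\delta_k.$$

By Lemma 4, all $\theta_k$ are below any prescribed constant once $\eta$ and $c_0$ are small enough.

Put $d_k=q_k-p_{r_k}$. Since $q_{k-1}=q_kK_k$,

$$E_k(f)=d_{k-1}(f)-d_k(K_kf).\tag{14}$$

In particular $|E_k(f)|\le4\varepsilon\|f\|_\infty$. Applying (10) to the three dual functions gives $z_k\le C\varepsilon+C\theta_kz_k$. As $\theta_k$ is small,

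$$z_k=|a_k|+|u_k|+b_k^2\le C\varepsilon.\tag{15}$$

*Step 3: the local errors accumulate.* We have $\|K_kf_{r_k}-f_{r_k}\|_\infty\le C\theta_k$ and $\|f_{r_k}-f_{r_{k-1}}\|_\infty\le C\delta_k$. So (14) telescopes to

$$\Big|\sum E_k(f_{r_k})\Big|\le C(\varepsilon_i+\varepsilon_j)+C\Big(\max_{i\le k\le j}\varepsilon_k\Big)\sum\theta_k.\tag{16}$$

On the other hand, (10) and (15) give $E_k(f_{r_k})=-b_k^2/2+O(\varepsilon\theta_k)$. The leading terms all have the same sign, and therefore

$$\sum b_k^2\le C\varepsilon\Big(1+\sum\theta_k\Big).$$

Let $S=\sum|b_k|$. By (9) and (15),

$$\ell/2\le\sum\theta_k\le CN\varepsilon+3S.$$

For small $c_0$ this gives $S\ge\ell/12$ and $\sum\theta_k\le1+3S$. By the Cauchy–Schwarz inequality,

$$\frac{S^2}N\le\sum b_k^2\le C\varepsilon(2+3S).$$

The function $S^2/(2+3S)$ is increasing and $S\ge\ell/12$. Hence $N\varepsilon$ is bounded below by a positive constant depending only on $\mu$ and $J$. ∎

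## F Proof of Theorem 3

*Proof of (i).* We use a change of variables, as in Li et al. (2024). As in Jiao et al. (2025a), we view a stochastic step as a deterministic step that overshoots, followed by noise. We claim that for $0\le b\le r/4$,

$$\mathrm{TV}\big(\operatorname{Law}(Y_r+bs_r(Y_r)),\,p_{r-2b}\big)\le Cb^2.\tag{17}$$

By (F1), $I+bH_r\succeq\frac34I$. So $y\mapsto y+bs_r(y)$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism of $\mathbb R^n$. The distance in (17) therefore equals $\mathbb E(1-e^{\Lambda(Y_r)})^+\le\mathbb E\Lambda(Y_r)^-$, where

$$\Lambda(y)=\log\frac{p_{r-2b}(y+bs_r(y))}{p_r(y)}+\log\det(I+bH_r(y)).$$

Put $\Gamma(y)=\mathbb E[|W_r|^2\,|\,Y_r=y]=r^2(\operatorname{Tr}H_r+|s_r|^2)+nr$. By (F1), $|s_r|^2+|H_r|\le C(1+\Gamma)$.

The density ratio in $\Lambda$ is the conditional expectation, given $Y_r=y$, of the corresponding ratio of Gaussian kernels. By Jensen's inequality its logarithm is at least

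$$-\frac n2\log\Big(1-\frac{2b}r\Big)-\frac{\Gamma-2br|s_r|^2+b^2|s_r|^2}{2(r-2b)}+\frac\Gamma{2r}=-b\operatorname{Tr}H_r+O\big(b^2(1+\Gamma)\big).$$

Also $\log\det(I+bH_r)\ge b\operatorname{Tr}H_r-b^2|H_r|^2$. Thus $\Lambda\ge-Cb^2(1+\Gamma)^2$. Since $\mathbb E\Gamma(Y_r)^2\le\mathbb E|W_r|^4$, (17) follows.

Adding noise of variance $v$ turns $p_{r-2b}$ into $p_{r-2b+v}$. By (6) and (F3), this law is within $C\delta^2$ of $p_{r-\delta}$. For large $N$ and all steps with $r_{k-1}\ge\rho$, we conclude that

$$\varepsilon_{k-1}\le\varepsilon_k+C\delta_k^2.\tag{18}$$

Summing over $k$ proves (i).

*Proof of (ii).* Fix any level in $(0,R)$. By Lemma 2(a) and the construction in Appendix E, it has a compact neighborhood $J'\subset(0,R)$ carrying a smooth family of test functions with $B_r(f_r)=0$ and $D_r(f_r)=1$.

For large $N$, condition (6) gives $a_k=0$, $\theta_k=O(\delta_k)$, $z_k=O(\delta_k^2)$ and $b_k\ge\delta_k/4$ on $J'$. By (10),

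$$-E_k(f_{r_k})\ge\delta_k^2/32-C\delta_k^3.$$

Suppose that two interior points $\rho<\rho'$ of $J'$ both have error $o(1/N)$. Let $i<j$ be the corresponding grid indices, and put $T_N=\sum_{i<k\le j}\delta_k^2$. The Cauchy–Schwarz inequality gives $T_N\ge(\rho'-\rho-o(1))^2/N$, so $\varepsilon_i+\varepsilon_j=o(T_N)$. By (18), $\varepsilon_k\le\varepsilon_j+CT_N$ for $i\le k\le j$.

The derivation of (16) applies to this family of test functions and gives

$$T_N/32\le C(\rho'-\rho)T_N+o(T_N),$$

where $C$ does not depend on $\rho$ or $\rho'$. Hence $\rho'-\rho\ge1/(32C)$. The exceptional levels in the interior of $J'$ are thus uniformly separated, so they cannot accumulate at the level we fixed. ∎
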